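# Near-Optimal Droop Tuning of Radial Inverter-Based Grids in Quasi-Polynomial Time, and NP-Hardness of Exact Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose droop gains from prescribed ranges so that a given operating point of an inverter-based grid with dynamic lines is small-signal stable. For general grids, the existing scalable tests are only sufficient and can miss every feasible design. We give an algorithm for radial grids that has no such gap beyond a stated tolerance. If some admissible gains achieve damping ratio $\zeta$ with robustness radius $r$, it returns gains that achieve $\zeta-\varepsilon$ with radius $r/2$. Lines, loads and filters are arbitrary. For fixed $\varepsilon$, the running time is quasi-polynomial in the number of inverters and in the ratio of the Jacobian norm to $r$. Under a loading condition, with bounded local data and a fixed margin on the fast modes, stabilizing gains can be found in linear time. We also prove that deciding whether admissible stabilizing gains exist is NP-hard, already for unloaded radial grids with a common $R/X$ ratio and a common filter constant. On meshed grids with three settings per inverter, hardness persists at constant margins. These are complexity results, and the constants in our algorithms are large.

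## I. Introduction

Distribution grids host growing numbers of inverter-interfaced resources. Droop control [1] lets these units share load without communication. Its gains must be large enough to enforce sharing, yet large gains can destabilize the grid. Eigenvalue analysis [2] checks one choice of gains at a time, and the number of choices grows exponentially with the number of inverters.

This has motivated many analytical conditions. In [3], conditions were derived for meshed grids with static lines. In [4], line dynamics were shown to change the stability region substantially. In [5], Baros, Hadjicostis and O'Sullivan asked for a systematic and efficient way to tune the gains of the full model. They obtained sufficient conditions by timescale separation, although in their example the certified filter constant is five orders of magnitude below the actual one. Nested Lyapunov functions [6] and frequency-domain certificates [7]–[10] give further sufficient conditions. Exact criteria are known for lossless static networks [11], and for unloaded dynamic networks in which both the $R/X$ ratio and the ratio of the two droop gains are uniform [12].

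General output feedback problems are NP-hard [13]–[15], but those reductions use plants that need not be power grids. To our knowledge, neither a complete subexponential algorithm nor a hardness result was known for the tuning problem of [5].

***Contributions.*** We provide both, for the linearized model with prescribed gain ranges.

1. On every radial grid, the best robust damping ratio can be attained to any fixed accuracy in quasi-polynomial time, with half the robustness radius (Theorem 1). No timescale separation, uniformity or loading assumption is needed.
2. Under a loading condition, the slow modes are stable for all gains. With bounded local data and a fixed margin on the other modes, radial grids can then be tuned in linear time (Theorem 2).
3. Exact tuning is NP-hard on unloaded radial grids with uniform $R/X$ ratio and uniform filters. Thus, dropping the uniform droop ratio from the setting of [12] already makes the problem intractable. On meshed grids with discrete settings, approximate tuning is NP-hard as well (Theorem 3).

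Our algorithm trims the tables of a dynamic program, an idea that goes back to [16]. The closest precedent we know is [17], which rounds precision matrices to select observations in Gaussian graphical models. The additional difficulty here is that damping constrains a non-normal matrix on a whole region of the complex plane. We show that polylogarithmically many frequencies suffice.

Section II reviews the model and Section III formulates the problem. Section IV presents the results, Section V gives an example, and Section VI concludes. The proofs are in the Appendix.

## II. Review of the Inverter-Based Grid Model

We use the model of [5]. A connected grid has $N$ inverter buses, $M$ lines, and a feeder bus $0$ with fixed voltage $v_0$. The grid is *radial* if it is a tree. We write $d$ for the largest number of lines at an inverter bus.

Quantities are in per unit, and time is measured in units of $1/\omega_b$, where $\omega_b$ is the nominal angular frequency. Inverter $i$ has voltage $v_i=V_ie^{j\delta_i}$ with $V_i>0$. Line $e=(a,b)$ has parameters $R_e,X_e>0$ and current $I_e=I_{D,e}+jI_{Q,e}$. The dynamics are

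$$
\begin{aligned}
\dot\delta_i&=\omega_i-1,\\
T_{P,i}\dot\omega_i&=-(\omega_i-1)-k_{P,i}(P_i-P_{d,i}),\\
T_{Q,i}\dot V_i&=-(V_i-V_{d,i})-k_{Q,i}(Q_i-Q_{d,i}),\\
X_e\dot I_e&=-(R_e+jX_e)I_e+v_a-v_b .
\end{aligned}\tag{1}
$$

The power output of inverter $i$ is

$$S_i=P_i+jQ_i=v_i\,\overline{(CI)_i+y_iv_i},$$

where $C\in\mathbb R^{N\times M}$ is the incidence matrix and $y_i$ is the load admittance.

We fix an operating point and match the set points to it, so that it is an equilibrium for all gains. Linearization gives

$$\dot w=A(K)w,\qquad w\in\mathbb R^n,\quad n=3N+2M .$$

Here $K=(k_1,\dots,k_N)$ and $k_i=(k_{P,i},k_{Q,i})$. Each scalar gain enters a single row of $A(K)$, and does so affinely. We call the grid *unloaded* if all $y_i=0$ and all voltages equal $1$.

Norms are Euclidean or spectral, and $\sigma_{\min}$ is the smallest singular value.

## III. Problem Formulation

Each inverter has a set $\mathcal K_i\subset(0,\infty)^2$ of permitted gains. This is either a closed rectangle, possibly degenerate, or a list of at most $p$ settings, where $p\ge1$. We call $K$ *admissible* if $k_i\in\mathcal K_i$ for all $i$. We are given a bound $\Lambda$ such that $\|A(K)\|\le\Lambda$ for every admissible $K$.

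For $0\le\zeta<1$, let $\Omega_\zeta=\{s\in\mathbb C:\operatorname{Re}s\ge-\zeta|s|\}$. We call $K$ **$(\zeta,r)$-stable** if

$$\sigma_{\min}(sI-A(K))\ge r\qquad\text{for all }s\in\Omega_\zeta .$$

Equivalently, every mode has damping ratio above $\zeta$, and this remains true under every complex perturbation of $A(K)$ of norm less than $r$. The matrix $A(K)$ is Hurwitz exactly when $K$ is $(\zeta,r)$-stable for some $\zeta,r>0$.

The following version of the problem in [5] requires that a failure to find gains be conclusive.

**Problem 1.** *Given $0<\varepsilon\le\zeta<1$ and $0<r\le\Lambda$, either return an admissible $(\zeta-\varepsilon,r/2)$-stable $K$, or correctly report that no admissible $K$ is $(\zeta,r)$-stable.*

The radius $r$ cannot be treated as a constant. Suppose that a single line, of reactance $X_1$, leaves the feeder. Rotating all inverter voltages and line currents together disturbs only the equation of that line. Hence

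$$\sigma_{\min}(A(K))\le \frac{|v_0|}{X_1\sqrt N}\tag{2}$$

for all gains. An algorithm for large feeders must therefore depend mildly on $1/r$.

## IV. Main Results

Running times count elementary operations on real numbers. Lower bounds refer to rational data and bit operations.

### A. Compressing the Gain Choices of a Feeder

At a given frequency, a branch of a radial grid interacts with the rest through a few variables. Choices of gains that look alike through these variables can be exchanged for one another. The first lemma controls the total error of all such exchanges.

**Lemma 1.** *Let the grid be radial and let every $\mathcal K_i$ have at most $p$ elements. Let $s_1,\dots,s_q$ satisfy $|s_l|\le3\Lambda$, and let $0<2a\le r\le\Lambda$. Call an admissible $K^\circ$ good if $\sigma_{\min}(s_lI-A(K^\circ))\ge r$ for all $l$.*

*(a) In $Np\,(2d\Lambda/a)^{O(q)}$ operations one can compute a list of admissible gains that is nonempty if a good $K^\circ$ exists. Every listed $K$ satisfies*

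$$\sigma_{\min}(s_lI-A(K))\ge r-a,\qquad l=1,\dots,q.\tag{3}$$

*(b) In $p\,(2N\Lambda/a)^{O(q)}$ operations one can compute such a list that also contains, for every good $K^\circ$, a $K$ with*

$$\frac12\le\left|\frac{\det(s_lI-A(K))}{\det(s_lI-A(K^\circ))}\right|\le2,\qquad l=1,\dots,q.\tag{4}$$

The branches need not be stable on their own. The cost is exponential in $q$, so we must use few frequencies.

### B. Excluding Eigenvalues with Few Frequencies

Zeros in a disc can be counted from few evaluations if a zero-free annulus around its boundary is known [18]. No such annulus is available for the gains in our list. We instead apply a discrete Jensen formula on several circles.

Given $n\ge2$ and $0<\nu\le1$, put

$$L=\lfloor\log_2n\rfloor+1,\qquad h=\frac1{2L},\qquad m=\Big\lceil\frac1h\log\frac{16n}{\nu}\Big\rceil .$$

Let $\mathcal S$ consist of $0$ and the points $e^{lh-1}e^{2\pi jk/m}$ for $0\le l\le2L$ and $0\le k<m$. It has $O(\log^2n\,\log(n/\nu))$ elements.

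**Lemma 2.** *Let $\chi$ and $\chi^\circ$ be polynomials of degree $n$. Suppose that $\chi^\circ$ has no zero in $|s|\le1$, that every zero of $\chi$ is at distance at least $\nu$ from $\mathcal S$, and that $1/8\le|\chi/\chi^\circ|\le8$ on $\mathcal S$. Then $\chi$ has no zero in $|s|\le e^{-6}$.*

Inequalities (3) and (4) supply the two hypotheses on $\chi$.

### C. Tuning of Radial Grids

**Theorem 1.** *For every radial grid and every operating point, Problem 1 can be solved deterministically in*

$$p\,\exp\!\big(O(\ell^5/\varepsilon)\big)\ \text{operations},\qquad \ell=\log(2N\Lambda/r).$$

*The implied constant is absolute.*

For fixed $\varepsilon$ and polynomially bounded $p$ and $\Lambda/r$, the cost is $\exp(O(\log^5N))$. Exhaustive search is exponential in $N$. The spread between the timescales of angles, filters and lines enters only through $\log(\Lambda/r)$.

The proof uses little about droop control. It also applies to any linear network of subsystems of bounded order on a tree of bounded degree, in which each block row depends on a local parameter from a finite set. For this, one lets the port in the proof of Lemma 1 consist of the states of a node and its children. Decentralized static output feedback with finitely many gain values is a special case.

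### D. Slow Modes and Tuning in Linear Time

The small radius in (2) comes from slow modes. At moderate loading these modes need no tuning. Let $B=C\operatorname{diag}\big(X_e/(R_e^2+X_e^2)\big)C^T$.

**Assumption 1** (Moderate loading). *For some $0\le\theta<1$, the operating point satisfies $\operatorname{diag}\big(|S_i|/V_i^2+|y_i|\big)\preceq\theta B$.*

This is a condition of short-circuit-ratio type, and it does not involve the gains. Put

$$\bar\rho=\max_e\frac{R_e}{X_e},\qquad \bar T=\max_i\{1,T_{P,i},T_{Q,i}\},\qquad s_0=\frac{1-\theta}{4(\bar\rho+2)\bar T}.$$

**Lemma 3.** *Under Assumption 1, for every topology and all positive gains, $A(K)$ has no eigenvalue with $\operatorname{Re}s\ge0$ and $|s|\le s_0$.*

The proof uses the low-frequency rotation multiplier described in [9]. It is now enough to control the *fast margin*

$$\mu(K)=\inf\{\sigma_{\min}(sI-A(K)):\ \operatorname{Re}s\ge0,\ |s|\ge s_0\}.$$

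**Theorem 2.** *Let a radial grid satisfy Assumption 1, and let $0<r\le\Lambda$. In*

$$Np\,(2d\Lambda/r)^{O(\Lambda^2/r^2)}\ \text{operations}$$

*one can either return an admissible $K$ with $A(K)$ Hurwitz and $\mu(K)\ge r/2$, or correctly report that no admissible $K$ has $\mu(K)\ge r$.*

The cost is linear in $N$ for fixed $p$, $d$ and $\Lambda/r$. Unlike the radius in (2), the fast margin need not shrink with $N$. Indeed, $A(0)$ is triangular in the three groups of variables $(\omega,V)$, $\delta$ and $I$. Its diagonal blocks are normal, with eigenvalues $-1/T_{P,i}$, $-1/T_{Q,i}$, $0$ and $-R_e/X_e\pm j$. At small gains, $\mu$ is therefore bounded below in terms of $\theta$ and the local data alone.

### E. Limits of Efficient Tuning

We now show that both the tolerance and the restriction on topology are needed. Fix rational numbers $T,\rho>0$ with

$$2T\min\{\rho,\rho^3\}>1.\tag{5}$$

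Call a grid *uniform* if it is unloaded, every filter constant equals $T$, and every line has $R_e/X_e=\rho$. In this subsection and its proofs, constants may depend on $T$ and $\rho$.

**Lemma 4.** *From a graph $\Gamma$ with at least one edge, one can construct in polynomial time a uniform radial grid with rational data and $N=1+|V(\Gamma)|+2|E(\Gamma)|$. For each vertex $u$, one frequency gain is an increasing affine function of a parameter $x_u\in[0,4]$. All other gains are fixed, and all gains are positive. For numbers $\Lambda,1/\zeta,1/r\le N^{O(1)}$ the following hold.*

*(i) If $|x_u-x_v|\ge2$ on every edge, the gains are $(\zeta,r)$-stable.*

*(ii) If $|x_u-x_v|\le4/3$ on some edge, $A(K)$ has an eigenvalue with positive real part.*

*If $\Gamma$ has maximum degree at most four and each $x_u$ is restricted to $\{0,2,4\}$, one can also construct a uniform meshed grid with $d\le9$ for which (i) and (ii) hold with constant $\Lambda,\zeta,r$.*

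Each edge is assigned an oscillation frequency and two small inverters that resonate at it. The two gains of the edge detune these resonators, and the pair is unstable unless they are detuned from each other. Constraints at different frequencies can share a line, which is why a tree can encode any graph.

**Theorem 3.** *Under (5), it is NP-hard to distinguish the case in which some admissible $K$ is $(\zeta,r)$-stable from the case in which every admissible $K$ gives an eigenvalue with positive real part. This holds in each of the following classes of uniform grids.*

*(a) Radial grids with fixed voltage gains, frequency gains in intervals (some of them single points), and $\Lambda,1/\zeta,1/r\le N^{O(1)}$.*

*(b) Meshed grids with $d\le9$, at most three settings per inverter, and suitable constants $\Lambda,\zeta,r>0$.*

**Corollary 1.** *Unless $\mathrm P=\mathrm{NP}$, Problem 1 on radial grids has no algorithm polynomial in the input length, $\Lambda/r$ and $1/\varepsilon$. Under the exponential time hypothesis [19], there is a $c>0$ such that $1/\varepsilon$ in Theorem 1 cannot be replaced by $\varepsilon^{-c}$. Theorem 1 does not extend to meshed grids unless NP has quasi-polynomial algorithms, and Theorem 2 does not unless $\mathrm P=\mathrm{NP}$.*

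The two reduced tests of [5] do not detect this difficulty. For a uniform grid, their fast and slow matrices are

$$E=-I-K_QB,\qquad A^{(s)}=-K_P\big(B+\rho^2B(K_Q^{-1}+B)^{-1}B\big),$$

where $K_P$ and $K_Q$ are the diagonal gain matrices. Both are Hurwitz for all positive gains.

## V. Illustrative Example

The filter constant in [5] is $0.0318$ s, which is $T\approx12$ at 60 Hz. For $T=12$, condition (5) holds for every $\rho\ge0.35$.

Take $T=12$ and $\rho=1$. By (9) below, a single inverter with $k_Q=0$ behind a reactance $X$ reaches the stability boundary at $k_P/X=2.0032$. The critical mode has $\omega^2=2/25$, which is about 17 Hz. In the construction of Lemma 4, all inverters operate near this point after normalization.

Now let $\Gamma$ consist of $k$ disjoint edges. The resulting feeder has $N=4k+1$ inverters. By (ii), no stabilizing choice has $x_u=x_v$ on an edge. By (i), all $2^k$ sign patterns of the differences $x_u-x_v$ occur among stabilizing choices. The stabilizing gains within the admissible box therefore form at least $2^{(N-1)/4}$ connected components. A convex certified region meets at most one of them.

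These instances are worst cases, with narrow gain ranges, small margins and widely different line reactances. By Theorem 1, hard radial instances with polynomially bounded $\Lambda/r$ must have small damping ratios, unless NP has quasi-polynomial algorithms.

## VI. Conclusions

We studied the complexity of droop tuning within prescribed ranges for the linearized grid with line dynamics. On radial grids, near-optimal robust damping can be reached in quasi-polynomial time. Exact tuning is NP-hard on radial grids, and approximate tuning over discrete settings is NP-hard on meshed grids. We have not implemented the algorithms, and their worst-case tables are too large for direct use. It remains open whether Theorem 1 can be made polynomial for fixed $\varepsilon$.

## Appendix

### Proof of Lemma 1

Put $H=(s_lI-A(K))/(4\Lambda)$, so that $\|H\|\le1$, and divide $r$ and $a$ by $4\Lambda$. Every form and condition below is taken at each of the $q$ points. State vectors are complex.

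*Step 1: Pieces.* Root the tree at the feeder and orient the lines away from it. Let $w_i\in\mathbb C^5$ hold the states of inverter $i$ and of the line that feeds it. We assemble $H$ from *pieces*. Each piece has a set of states, a set of rows, and a linear function of its states called its *port*. There are three operations.

- *Open bus $i$.* The piece has states $w_i$, no rows, and port $w_i$.
- *Attach a child.* Unite the current piece at $i$ with the closed piece of a child, and add the two rows of the connecting line. The port is $w_i$ together with the sum of the currents of the lines attached to $i$ so far.
- *Close bus $i$.* Once all children are attached, add the three rows of inverter $i$ and its gain $k_i$. The port is $w_i$.

The feeder has no states of its own, has an empty port, and is not closed. There are at most $4N$ pieces, and the last one contains all of $H$.

For a piece $t$, denote its states by $w^t$, its rows by $H_t$ and its port by $\pi_tw$. Write $u\prec t$ if $u\ne t$ was used, directly or indirectly, to build $t$. An inverter sees the line currents only through their net sum, so the following properties hold.

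- (P1) The rows $H_t$ involve only the states and gains of $t$.
- (P2) The other rows do not involve the gains of $t$. Those rows, and the ports of pieces built from $t$, depend on $w^t$ only through $\pi_tw$.
- (P3) The port has dimension at most 7 and has an isometric right inverse $\iota_t$. Also, $\|\pi_t\|^2\le d$ and $\sum_t\|\pi_tw\|^2\le4d^2\|w\|^2$.

For $\iota_t$, place the whole current sum on one attached line. For the last bound, each $w_i$ occurs directly in at most $d+2$ ports, and the current sums contribute at most $d^2\|w\|^2$.

*Step 2: The algorithm.* Let $r_1=r-a/2$ and $\alpha=a^2/(16d^2)$. Then

$$r_1^2-4d^2\alpha\ge(r-a)^2\ge a^2.\tag{6}$$

For a choice of the gains of $t$, define

$$U_t(w^t)=\|H_tw^t\|^2-r_1^2\|w^t\|^2+\alpha\sum_{u\prec t}\|\pi_uw\|^2 .$$

Call the choice *eligible* if $U_t$ is positive definite on $\ker\pi_t$ and the Hermitian form

$$\hat U_t(y)=\min\{U_t(w^t):\pi_tw=y\}$$

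has norm at most 2. Its *signature* lists the real and imaginary parts of the entries of the $q$ matrices $\hat U_t$, rounded down to multiples of $\alpha/10$. There are $(2/\alpha)^{O(q)}$ signatures. Forms with equal signatures differ in norm by at most $7\sqrt2\,\alpha/10<\alpha$.

Process the pieces in their order of construction. At $t$, form all combinations of table entries of its one or two constituents, together with all $k_i\in\mathcal K_i$ if $t$ closes bus $i$. An opened bus has just the empty choice. Store one eligible combination per signature, using pointers. Output the last table.

By (P2), eligibility and $\hat U_t$ are computed from the constituents' forms by a Schur complement of bounded size. This gives the operation count in (a). The last port is empty, so eligibility there means $U_t\succ0$. By (P3) and (6), this implies (3).

*Step 3: The exchange argument.* Let $K^\circ$ be good. We maintain a full admissible choice $K$, initially $K^\circ$, with two properties. Its restriction to each maximal processed piece is in that piece's table, and

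$$\|Hw\|^2-r_1^2\|w\|^2+\alpha\sum_{u\text{ processed}}\|\pi_uw\|^2>0\qquad(w\ne0).\tag{7}$$

Both hold initially. Let $t$ be the next piece. The restriction of $K$ to $t$ is among the combinations formed. Write $y=\pi_tw$, and let $w'$ be the states outside $t$. By (P1) and (P2), the left side of (7) equals

$$U_t(w^t)+Y(y,w'),$$

where $Y$ does not depend on the gains of $t$.

Evaluating the outside rows at $\iota_ty$ shows that $Y(y,0)\le\|y\|^2$. By (7), $U_t$ is therefore positive definite on $\ker\pi_t$, and $\hat U_t(y)\ge-\|y\|^2$. Moreover,

$$\hat U_t(y)\le U_t(\iota_ty)\le(1+4d^2\alpha)\|y\|^2\le2\|y\|^2.$$

So the restriction is eligible. Replace it by the stored choice with the same signature, whose form we call $U_t'$. The new left side of (7) satisfies

$$U_t'(w^t)+\alpha\|y\|^2+Y(y,w')\ge\hat U_t(y)+Y(y,w').$$

The right side is positive when $(y,w')\ne0$, by (7) before the replacement. When $(y,w')=0$, positivity follows from eligibility of the stored choice. Both properties are preserved, so the final $K$ is listed. This proves (a).

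*Step 4: Determinants.* Let $W_t=\|H_tw^t\|^2$. For an eligible choice, (6) gives $W_t\ge a^2\|w^t\|^2$ on $\ker\pi_t$. Define $\hat W_t$ by the same minimization as $\hat U_t$. Let $D_t$ be the determinant of $W_t$ on $\ker\pi_t$ in an orthonormal basis. Then $0\preceq\hat W_t\preceq I$ and $a^{2n}\le D_t\le1$.

Put $\alpha'=a^2/(32Nd)$. Extend the signature by $\log D_t$ and the entries of $\hat W_t$, rounded to multiples of $\alpha'/10$. These quantities can be computed by Gaussian elimination. Since $d\le N$, we obtain the operation count in (b). Step 3 is unaffected.

Eliminating the variables in $\ker\pi_t$ from $\|Hw\|^2$ gives

$$|\det H|^2=c_tD_t\det\Phi,\qquad \Phi(y,w')=\hat W_t(y)+Y_1(y,w').$$

Here $c_t$ depends only on $\pi_t$, and $Y_1$ is the squared norm of the outside rows. By (6), (7) and (P3), we have $\Phi\succeq(a^2/d)I$ both before and after the exchange at $t$. The exchange changes $\Phi$ by a form of rank at most 7 and norm at most $\alpha'$. It therefore changes $\log|\det H|^2$ by at most

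$$\alpha'+7d\alpha'/a^2\le1/(4N).$$

Over all pieces, $|\det H|$ changes by a factor of at most $e^{1/2}<2$. This proves (4). ∎

### Proof of Lemma 2

Suppose that $\chi(\lambda_0)=0$ with $|\lambda_0|\le e^{-6}$. Let $R_l=e^{lh-1}$, and let $Z_l$ count the zeros of $\chi$ in $|s|\le R_l$. We have $Z_0\ge1$ and $Z_{2L}\le n<2^L$. Hence some even $l\le2L-2$ satisfies $Z_{l+2}\le2Z_l$.

Put $R=R_{l+1}$. Factoring $\chi$ gives

$$\mathcal J(\chi):=\frac1m\sum_{k=0}^{m-1}\log\left|\frac{\chi(Re^{2\pi jk/m})}{\chi(0)}\right|=\sum_{\chi(\lambda)=0}\psi(\lambda),$$

where $\psi(\lambda)=\frac1m\log|1-(R/\lambda)^m|$. We divide the zeros into three groups.

If $|\lambda|>R_{l+2}$, then $|R/\lambda|^m\le e^{-mh}\le1/(16n)$. So $|\psi(\lambda)|\le1/(8n)$. All zeros of $\chi^\circ$ are of this kind, and thus $|\mathcal J(\chi^\circ)|\le1/8$.

If $|\lambda|\le R_l$, then

$$\psi(\lambda)\ge\log\frac R{|\lambda|}-\frac{\log2}m\ge h-\frac{\log2}m.$$

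For $\lambda_0$, the last bound can be increased by 5.

There remain at most $Z_l$ zeros, with $R_l<|\lambda|\le R_{l+2}\le1$. For these we use

$$\frac1{1-(R/\lambda)^m}=\frac1m\sum_{k=0}^{m-1}\frac{\lambda}{\lambda-Re^{2\pi jk/m}} .$$

The right side has modulus at most $1/\nu$, so $\psi(\lambda)\ge(\log\nu)/m$.

Adding the three groups yields

$$\mathcal J(\chi)\ge5+Z_l\Big(h-\frac1m\log\frac2\nu\Big)-\frac18\ge5-\frac18 .$$

Thus $\mathcal J(\chi)-\mathcal J(\chi^\circ)\ge4.75$. The hypothesis on $|\chi/\chi^\circ|$ bounds this difference by $2\log8<4.2$, a contradiction. ∎

### Proof of Theorem 1

*Finite sets.* Replace each rectangle by a grid whose spacing is at most $r/(40\Lambda)$ times the corresponding side length. Rounding gains to this grid changes $A$ by $D(A(K^+)-A(K^-))$. Here $K^\pm$ take the upper and lower corners of the rectangles and agree elsewhere, and $D$ is diagonal with $\|D\|\le r/(40\Lambda)$. The change has norm at most $0.05r$. Each grid has $O(\Lambda^2/r^2)$ points.

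*Frequencies.* Let

$$\mathcal R=\Omega_{\zeta-\varepsilon}\cap\{0.2r\le|s|\le2\Lambda\}.$$

For $c\in\mathcal R$, let $\phi(c)$ be the smaller of 1 and the angle from $c$ to the nearest boundary ray of $\Omega_\zeta$. Then $\phi(c)\ge\varepsilon$, because $\arcsin$ has derivative at least 1. The closed disc with center $c$ and radius $|c|\phi(c)/2\le\Lambda$ lies in $\Omega_\zeta$.

Shrink these discs by the factor $e^{-6}$. The points of $\mathcal R$ with $|c|\in[2^k,2^{k+1}]$ and $\phi(c)\in[2^{-i-1},2^{-i}]$ lie in at most two annular sectors of length $O(2^k)$ and width $O(2^{k-i})$. They are covered by $O(2^i)$ shrunken discs. Summing over $i$ and $k$, we cover $\mathcal R$ by $O(\ell/\varepsilon)$ shrunken discs.

In each corresponding full disc, place a translated and scaled copy of $\mathcal S$ with $\nu=0.2r/\Lambda$. Add the point $0$. This gives $q=O(\ell^4/\varepsilon)$ sample points, all in $\Omega_\zeta$ and of modulus at most $3\Lambda$.

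*Algorithm.* Apply Lemma 1(b) with radius $0.95r$ and $a=0.05r$. For each listed $K$, test whether $\sigma_{\min}(sI-A(K))\ge0.6r$ on a $0.1r$-net of $\Omega_{\zeta-\varepsilon}\cap\{|s|\le2\Lambda\}$. Return any $K$ that passes. If none does, report that no admissible $K$ is $(\zeta,r)$-stable. The total cost is

$$p\,(2N\Lambda/r)^{O(q)}=p\exp\big(O(\ell^5/\varepsilon)\big).$$

*Correctness.* The function $\sigma_{\min}(sI-A(K))$ is 1-Lipschitz in $s$ and is at least $\Lambda$ for $|s|\ge2\Lambda$. So every returned $K$ is $(\zeta-\varepsilon,r/2)$-stable.

Now suppose that an admissible $(\zeta,r)$-stable choice exists. Its rounding $K^\circ$ is $(\zeta,0.95r)$-stable, and hence good. Let $K$ be the listed choice that satisfies (4). We show that $K$ passes the test.

Otherwise, there is a matrix $\Delta$ of rank at most one with $\|\Delta\|<0.6r$ such that $A(K)+\Delta$ has an eigenvalue in $\Omega_{\zeta-\varepsilon}$. Let $\chi$ and $\chi^\circ$ be the characteristic polynomials of $A(K)+\Delta$ and $A(K^\circ)$.

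By (3), $\sigma_{\min}(sI-A(K))\ge0.9r$ at each sample point. Every zero of $\chi$ is therefore at distance at least $0.3r$ from all sample points, including $0$. In particular, the eigenvalue above lies in $\mathcal R$. At each sample point,

$$\left|\frac{\chi(s)}{\det(sI-A(K))}\right|=\big|1-\operatorname{tr}\big((sI-A(K))^{-1}\Delta\big)\big|\in\big[\tfrac13,\tfrac53\big].$$

With (4), this gives $1/6\le|\chi/\chi^\circ|\le10/3$. Lemma 2 now applies in every disc and shows that $\chi$ has no zero in $\mathcal R$, a contradiction. ∎

The inequalities leave room to move the sample points by a small multiple of $r/n$ and make them rational. On rational data, the matrix entries and determinants used are then ratios of minors. Counting bit operations thus adds only a polynomial factor.

### Proof of Lemma 3

Represent multiplication by a complex number $c$ by a real $2\times2$ matrix $[c]$, and put $J=[j]$. Suppose that $s$ is an eigenvalue in the stated region. By conjugation, assume $\operatorname{Im}s\ge0$. From an eigenvector, form

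$$u_i=(\Delta V_i/V_i,\ \Delta\delta_i)^T\in\mathbb C^2,\qquad u_0=0,\qquad f_e=[v_a]u_a-[v_b]u_b .$$

Write $\rho_e=R_e/X_e$. The line equation gives

$$\Delta I_e=X_e^{-1}\big((s+\rho_e)I+J\big)^{-1}f_e.$$

Also $\Delta\omega=s\Delta\delta$, so $u\ne0$. Since the grid is connected,

$$W:=\sum_e\frac{\|f_e\|^2}{X_e(1+\rho_e^2)}>0.$$

Linearizing $Q_i+jP_i=j\bar v_i((CI)_i+y_iv_i)$ and summing over the buses yields

$$
\begin{aligned}
\Xi:=\sum_iu_i^*\binom{\Delta Q_i}{\Delta P_i}={}&\sum_eX_e^{-1}f_e^*J\big((s+\rho_e)I+J\big)^{-1}f_e\\
&+\sum_iu_i^*\big([j\bar S_i]\operatorname{diag}(1,-1)+V_i^2[jy_i]\big)u_i .
\end{aligned}
$$

By Assumption 1, the sum on the second line has modulus at most $\theta W$. The matrix $J((s+\rho_e)I+J)^{-1}$ differs from $(I+\rho_eJ)/(1+\rho_e^2)$ by at most $2|s|/(1+\rho_e^2)$ in norm. Since $f_e^*Jf_e$ is imaginary,

$$\operatorname{Re}\Xi\ge(1-\theta)W/2,\qquad|\Xi|\le(\bar\rho+2)W .$$

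Hence $\Xi\ne0$ and $|\arg\Xi|\le\pi/2-2\bar Ts_0$. On the other hand, the droop equations give

$$\Xi+\sum_i\frac{1+T_{Q,i}s}{k_{Q,i}V_i}|\Delta V_i|^2+\sum_i\frac{s(1+T_{P,i}s)}{k_{P,i}}|\Delta\delta_i|^2=0 .$$

Every nonzero term of these two sums has argument in $[0,\pi/2+\bar Ts_0]$. Together with $\Xi$, they lie in a sector of opening less than $\pi$, so they cannot sum to zero. ∎

### Proof of Theorem 2

Discretize the rectangles as in the proof of Theorem 1. Take a $0.1r$-net of $\{\operatorname{Re}s\ge0,\ s_0\le|s|\le2\Lambda\}$ with $O(\Lambda^2/r^2)$ points. Apply Lemma 1(a) to these points with radius $0.95r$ and $a=0.05r$.

If some admissible choice has $\mu\ge r$, its rounding is good, so the list is nonempty. Every listed $K$ has $\mu(K)\ge0.8r$, by (3) and Lipschitz continuity. Lemma 3 excludes the remaining eigenvalues in the closed right half-plane, so $A(K)$ is Hurwitz. ∎

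### Proof of Lemma 4

All $O(\cdot)$ terms are bounds in operator norm, with constants independent of $\Gamma$ and $x$. We use the standard averaging transformation [20]. If $[S,F_0]=-F_1$ and $\|S\|\le1$, expansion in iterated commutators gives

$$e^S(F_0+F_1+F_2)e^{-S}=F_0+F_2+\tfrac12[S,F_1]+O\big(\|S\|^2\|F_1\|+\|S\|\|F_2\|\big).\tag{8}$$

*Step 1: One inverter.* Let $A_1(\kappa)$ be the $5\times5$ Jacobian of one unloaded inverter with gains $\kappa=(\kappa_P,\kappa_Q)$, joined to the feeder by a line with $X=1$. Its equations, in deviations, are

$$
\begin{gathered}
\dot\delta=\omega,\qquad T\dot\omega=-\omega-\kappa_PI_D,\qquad T\dot V=-V+\kappa_QI_Q,\\
\dot I_D=-\rho I_D+I_Q+V,\qquad\dot I_Q=-\rho I_Q-I_D+\delta .
\end{gathered}
$$

Put $g(s)=s(1+Ts)(1+(s+\rho)^2)$. The characteristic polynomial is a multiple of

$$(1+Ts)\big(g(s)+\kappa_P+s\kappa_Q\big)+\kappa_P\kappa_Q .$$

Set $\kappa_Q=0$ and

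$$\omega^2=\frac{1+\rho^2}{1+2\rho T},\qquad D=1+T^2\omega^2,\qquad\kappa_P=2\rho\omega^2D.\tag{9}$$

Then $1+(j\omega+\rho)^2=2j\rho\omega(1-jT\omega)$, so $g(\pm j\omega)=-\kappa_P$. The other two roots of $g+\kappa_P$ have negative sum and positive product, so they are stable. The fifth eigenvalue is $-1/T$.

Let $\lambda(\kappa)$ be the simple eigenvalue near $j\omega$. Denote its partial derivatives by $\gamma_P$ and $\gamma_Q$, and put $\gamma=\kappa_P\gamma_P+\kappa_Q\gamma_Q$. At the point (9), differentiation gives

$$\frac1\gamma=\frac{g'(j\omega)}{g(j\omega)}=\frac{1+2\rho T}{\rho D}-j\,\frac{2\rho+T\omega^2(2\rho T-1)}{\rho\omega D},$$

$$\operatorname{Im}\frac{\gamma_Q}{\gamma_P}=\operatorname{Im}\Big(j\omega+\frac{\kappa_P}{1+jT\omega}\Big)=\omega\,\frac{1-2\rho^3T}{1+2\rho T}.$$

At this point $\gamma=\kappa_P\gamma_P$. Condition (5) therefore implies

$$\operatorname{Re}\gamma_P\ne0,\qquad\operatorname{Im}(\gamma_Q/\gamma_P)\ne0,\qquad\operatorname{Im}(\gamma^2/\gamma_P)\ne0.\tag{10}$$

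By the implicit function theorem, we can follow the curve $\operatorname{Re}\lambda=0$ to a point $\kappa^0$ with small rational $\kappa^0_Q>0$. There, (10) still holds, $\lambda=j\omega_0$ is simple and nonzero, and three eigenvalues are stable. From now on, $\gamma,\gamma_P,\gamma_Q$ are evaluated at $\kappa^0$. They and $\kappa^0$ are fixed algebraic numbers. By (10), the map

$$\mathcal T(h)=\gamma_Ph_P+\gamma_Qh_Q$$

is a real-linear bijection from $\mathbb R^2$ to $\mathbb C$.

Let $A_2$ be the $5\times5$ matrix containing only the two unit entries through which $V$ and $\delta$ drive the currents. Rescaling the currents shows that $A_1(\kappa)+tA_2$ is similar to $A_1((1+t)\kappa)$. So the derivative of $\lambda$ in the direction $A_2$ is $\gamma$.

*Step 2: The network.* Create a *vertex bus* for each vertex $u$ of $\Gamma$. For each edge $e=\{u,v\}$, create *probe buses* $(e,u)$ and $(e,v)$, adjacent to $u$ and $v$ respectively. The two versions differ as follows.

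- *Radial.* Add one *hub bus* adjacent to all vertex buses. Put $\bar m=|V(\Gamma)|+|E(\Gamma)|$, and give the edges distinct labels $n_e\in\{1,\dots,\bar m\}$.
- *Meshed.* For each edge, add a hub bus adjacent to its two vertex buses. Put $\bar m=25$. Label the edges greedily from $\{1,\dots,25\}$ so that distinct edges with equal labels have no common or adjacent endpoints. Each edge conflicts with at most 24 others.

Let $G_0$ and $G_1$ be the adjacency matrices of the hub links and the probe links. Their norms are at most $\bar m$. For a sufficiently small rational constant $c_0>0$, put

$$\beta=c_0\bar m^{-8},\qquad\eta=\beta^6,\qquad\tau=\beta^{15},\qquad G=\beta G_0+\eta G_1 .$$

In the meshed version let $z=\mathbf 1$. In the radial version let $z=(I-\tau G)^{-1}e_{\rm hub}$. Its entries lie in $[\tau^2\beta\eta,2]$, by the Neumann series.

Give each link $\{i,i'\}$ the inverse reactance $\tau G_{ii'}z_iz_{i'}$. Join bus $i$ to the feeder with inverse reactance $z_i((I-\tau G)z)_i$, whenever this number is nonzero. In the radial version only the hub is so joined. In both versions,

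$$CX^{-1}C^T=\operatorname{diag}(z)(I-\tau G)\operatorname{diag}(z),\qquad X=\operatorname{diag}(X_e).$$

Use the variables $z_i\Delta\delta_i$, $z_i\Delta\omega_i$, $z_i\Delta V_i$ and $(C\Delta I)_i/z_i$, and the normalized gains $\kappa_i=z_i^2k_i$. The Jacobian becomes

$$\hat A=\operatorname{diag}\big(A_1(\kappa_i)\big)-\tau G\otimes A_2 .$$

In the radial version this is a similarity with condition number $N^{O(1)}$. In the meshed version, first split the currents between $\operatorname{range}(X^{-1}C^T)$ and $\ker C$. The second part decouples into a normal block with eigenvalues $-\rho\pm j$. This transformation has bounded condition number, because $C$, $X^{-1}$ and $(I-\tau G)^{-1}$ have bounded norms.

*Step 3: The gains.* Choose a sign $\sigma_1$ and a number $\xi_*$ with

$$\gamma^2\gamma_P/\xi_*^2=\sigma_1j,\qquad\operatorname{Re}\xi_*<0.$$

This is possible because the four candidates for $\xi_*$ are at right angles to one another. Next choose a sign $\sigma_2$ so that

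$$\xi_h=-\sigma_2\gamma^4/\xi_*^2=-\sigma_1\sigma_2\,j\gamma^2/\gamma_P$$

has negative real part, which (10) permits. Set $\kappa_i=\kappa^0+\tau\mathcal T^{-1}(\xi_i)$, where $\xi_i=\xi_h$ at the hubs and

$$
\begin{aligned}
\xi_u&=\xi_*+\beta^2\gamma_Px_u,\\
\xi_{(e,u)}&=\eta^2\Big(j\beta^{-3}n_e+\gamma^2/\xi_*-\beta^2\big(\tfrac12+\sigma_2(G_0^2)_{uu}\big)\Big).
\end{aligned}
$$

All $\xi_i$ are $O(1)$, so all gains are positive. The parameter $x_u$ adds $\tau\beta^2x_u$ to $\kappa_{P,u}$ and changes nothing else. We round the values of $\kappa_i$ at $x=0$ to rationals within $\tau^2$. This changes $\hat A$ by $O(\tau^2)$.

*Step 4: Three reductions.* First, choose a fixed basis in which $A_1(\kappa^0)=j\omega_0\oplus(-j\omega_0)\oplus A_s$, with $A_s$ Hurwitz. Group the coordinates of $\hat A$ into the corresponding three blocks. Apply (8) with $F_0=I\otimes A_1(\kappa^0)$, taking $F_1$ and $F_2$ to be the off-diagonal and diagonal block parts of $\hat A-F_0$. The matrix $S$ is obtained by inverting $2j\omega_0$ and $\pm j\omega_0I-A_s$, so $\|S\|=O(\tau)$.

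Up to an error $O(\tau^2)$, we obtain the direct sum of $j\omega_0I+\tau\mathcal A$, its complex conjugate, and $I\otimes A_s+O(\tau)$. By Step 1,

$$\mathcal A=\operatorname{diag}(\xi_i)-\gamma G .$$

Second, list the probes first and write

$$\mathcal A=\begin{pmatrix}\eta^2\mathcal P&-\eta\gamma Y^T\\-\eta\gamma Y&\mathcal B\end{pmatrix}.$$

Here $Y$ is the off-diagonal block of $G_1$, and $\mathcal B+\mathcal B^*\preceq-cI$ for a constant $c>0$. Apply (8) with

$$F_0=0\oplus\mathcal B,\qquad F_2=\eta^2\mathcal P\oplus0,\qquad S=\eta\gamma\begin{pmatrix}0&Y^T\mathcal B^{-1}\\-\mathcal B^{-1}Y&0\end{pmatrix}.$$

Up to an error $O(\bar m^3\eta^2\beta^3)$, the result is

$$\eta^2\big(\mathcal P-\gamma^2Y^T\mathcal B^{-1}Y\big)\oplus\big(\mathcal B+O(\bar m^2\eta^2)\big).$$

On the vertex buses, the Neumann series and the choice of $\xi_*$ and $\xi_h$ give

$$-\gamma^2\mathcal B^{-1}=-\frac{\gamma^2}{\xi_*}I+\beta^2\big(\sigma_1j\operatorname{diag}(x)+\sigma_2G_0^2\big)+O(\bar m^3\beta^3).$$

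The term of order $\beta$ vanishes because no two vertex buses are adjacent. Therefore

$$\mathcal P-\gamma^2Y^T\mathcal B^{-1}Y=j\beta^{-3}\operatorname{diag}(n_e)+\mathcal Q+O(\bar m^5\beta^3),$$

where $\|\mathcal Q\|=O(\bar m^2)$. The entries of $\mathcal Q$ between probes with equal labels form the matrix $\bigoplus_e\beta^2\Phi_e$, with

$$\Phi_e=\begin{pmatrix}-\frac12+\sigma_1jx_u&\sigma_2\\\sigma_2&-\frac12+\sigma_1jx_v\end{pmatrix},\qquad e=\{u,v\}.$$

Third, remove the entries between different labels by (8), with $F_0=j\beta^{-3}\operatorname{diag}(n_e)$. There are at most $\bar m^2$ blocks, so $\|S\|=O(\bar m^4\beta^3)$. The error, including the commutator term, is $O(\bar m^6\beta^3)$.

Combining the three reductions, $\hat A$ is similar, with bounded condition number, to

$$F\oplus\bar F\oplus F_s+O(\bar m^6\beta^{30}),\qquad F=\bigoplus_e\Big(j(\omega_0+\beta^{24}n_e)I+\beta^{29}\Phi_e\Big).\tag{11}$$

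The block $F_s$ is Hurwitz, with resolvent $O(1/\tau)$ on $\operatorname{Re}s\ge0$.

*Step 5: Stability.* The eigenvalues of $\Phi_e$ are

$$-\tfrac12+\sigma_1j\,\frac{x_u+x_v}2\pm\sqrt{1-(x_u-x_v)^2/4}.$$

Since $\Phi_e$ is a bounded $2\times2$ matrix, its Schur form shows that its resolvent is $O(t^{-2})$ at distance at least $t\le1$ from its spectrum.

In case (i), all these eigenvalues have real part $-1/2$. The unperturbed matrix in (11) then has resolvent $O(\beta^{-29})$ on $\operatorname{Re}s\ge0$. Since $\bar m^6\beta\le c_0$, so does $\hat A$ when $c_0$ is small.

By Step 2, $K$ is thus $(0,r_0)$-stable for some $r_0>0$ independent of $x$. The numbers $1/r_0$ and $\Lambda$ are $N^{O(1)}$ in the radial version and constant in the meshed version. Every $s\in\Omega_\zeta$ with $|s|\le2\Lambda$ is within $2\zeta\Lambda$ of the closed right half-plane. So $K$ is $(\zeta,r)$-stable with $\zeta=r_0/(4\Lambda)$ and $r=r_0/2$.

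In case (ii), some $\Phi_e$ has an eigenvalue with real part at least $\sqrt5/3-1/2>1/5$. There is a $\sigma\in[0,1/5]$ at distance at least $1/(30\bar m)$ from the real parts of all eigenvalues of all $\Phi_e$. In the radial version this holds because there are at most $2\bar m$ such real parts. In the meshed version they lie in $\{-3/2,-1/2,1/2\}$, and $\sigma=0$ works.

On the line $\operatorname{Re}s=\beta^{29}\sigma$, the unperturbed matrix in (11) has resolvent $O(\bar m^2\beta^{-29})$. Its product with the error is $O(\bar m^8\beta)=O(c_0)$, which is below 1 for small $c_0$. No eigenvalue can cross this line as the error is scaled from zero to its full size. Hence $A(K)$ has an eigenvalue to the right of it. ∎

### Proof of Theorem 3

Deciding whether a graph is 3-colorable is NP-complete, even for maximum degree four [21]. Apply Lemma 4 to such a graph, with $x_u\in[0,4]$ for (a) and $x_u\in\{0,2,4\}$ for (b).

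A proper coloring with the colors $0,2,4$ gives $(\zeta,r)$-stable gains by (i). If the graph is not 3-colorable, split $[0,4]$ into three intervals of length $4/3$. For every $x$, some edge has both of its values in the same interval, and (ii) applies. ∎

### Proof of Corollary 1

An algorithm for Problem 1, run with $\varepsilon=\zeta$, returns gains in the first case of Theorem 3 and cannot do so in the second. This gives the first claim and the claim about extending Theorem 1.

A 3-SAT formula with $k$ variables reduces to a radial instance with $N,\Lambda/r,1/\varepsilon\le k^b$ for a constant $b$. For $c<1/b$, a running time of $\exp(O(\varepsilon^{-c}\ell^5))$ would be $2^{o(k)}$. This contradicts the exponential time hypothesis.

Finally, unloaded grids satisfy Assumption 1 with $\theta=0$. In the first case of Theorem 3(b), some admissible $K$ has $\mu(K)\ge r$. In the second, no admissible $K$ makes $A(K)$ Hurwitz. An extension of Theorem 2 would distinguish the two in polynomial time. ∎
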